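# Visual Search Using Linear Estimation: Cover Bounds and Inherent Limitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avraham and Lindenbaum showed that farthest-first search finds a target within $c$ queries, where $c$ is the size of a metric cover of the scene. They left open a similar prediction for their linear estimation algorithm, VSLE. We settle the worst case of this question for Euclidean features and a uniform prior. With their exponential covariance and a single feature, VSLE needs at most $3c-2$ queries, and the factor 3 is exact. With two features it may examine all $n$ candidates although $c=3$. Every fixed covariance function that is continuous, positive, strictly decreasing and strictly positive definite also fails in the plane, with $c\le7$. We then consider all algorithms that trade the linear estimate against its error, never choosing a candidate that is inferior in both. For the exponential covariance and $m$ features, the best worst-case ratio of search cost to cover size in this class is $2^{\Theta(m)}$. Finally, we give a planar random scene that obeys the exponential covariance exactly, on which VSLE needs $\Theta(n)$ expected queries and farthest-first search needs $O(\log n)$.

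## 1 Introduction

A visual search system orders the candidates in a scene so that an expensive recognizer reaches a target early. Duncan and Humphreys [9] argued that human observers gain speed by rejecting similar distractors together. Avraham and Lindenbaum [2] built two algorithms on this principle. The first, FLNN, examines the candidate farthest from those already rejected. Its cost is at most the size $c$ of a metric cover of the scene, and no algorithm has a better guarantee in terms of $c$. The second, VSLE, examines the candidate whose label has the largest linear estimate. VSLE was the faster in their experiments, and its analysis was left open [2, Sect. 6]. Both models were later used to predict human performance [3], but we know of no bound on the search time of VSLE.

Related selection rules have been studied elsewhere. Karzand and Nowak [11] show that an active learner based on the exponential kernel bisects gaps on the line. Wenzel, Santin and Haasdonk [16] prove that, for Sobolev kernels, sampling where the estimation error is largest spreads points evenly over a regular domain. Their constants depend on the domain and the dimension. De Ath et al. [5] observe that common Bayesian optimization rules choose from the Pareto front of estimate and error. Failures of such rules are known for particular smooth models: expected improvement can be inconsistent with a Gaussian kernel [17], and linear models drive the queries to the boundary [8]. None of these results gives the worst-case ratio between search cost and cover size.

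We address two questions. The first is whether VSLE obeys a cover bound. It does on the line, but in the plane a target surrounded by distractors can be ranked below all of them throughout the search. The second is how much can be recovered by also rewarding uncertainty. For the covariance used in [2] we determine the answer up to the constant in the exponent. Every rule that chooses from the Pareto front loses a factor $2^{\Omega(m)}$ on some task with $m$ features, and the largest-error rule never loses more than $2^{O(m)}$. The guarantee of FLNN, in contrast, does not depend on $m$.

**Paper outline:** Sect. 2 fixes the model. Sect. 3 bounds the performance of VSLE. Sect. 4 treats algorithms that use the estimation error, and contains the main theorem. Sect. 5 shows that VSLE can fail on average when its stochastic model is correct.

## 2 Framework

### 2.1 The Context – Search Tasks and Cover Size

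A *scene* is a list $X$ of $n$ candidates in $\mathbb R^m$, with Euclidean distance and diameter $d_{\max}$. Candidates may coincide, although only the example of Theorem 2 uses this. A *task* labels each candidate as a target or a distractor. An algorithm sees $X$ and queries labels one at a time. Its *cost* is the number of queries up to and including the first target.

In Sects. 3 and 4 both labels occur. As in [2], $d_T$ is the maximum, over targets, of the distance to the closest distractor. We assume $d_T>0$ and write $t$ for a target attaining it.

**Definition 1.** *The cover size $c$ of a task is the least number of sets of diameter less than $d_T$ whose union contains $X$.*

A covering set that contains $t$ contains no distractor.

### 2.2 Linear Estimation

The labels are modelled as binary variables with a common mean $\mu\in(0,1)$ and correlation matrix $K(x,y)=\gamma(|x-y|)$. We call $\gamma$ *admissible* if it is continuous, positive and strictly decreasing, $\gamma(0)=1$, and $K$ is positive definite for distinct points of the feature space. The *standard covariance* is the choice of [2], $\gamma(d)=e^{-d/d_{\max}}$.

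Choose unit vectors $\phi(x)$ with Gram matrix $K$. Let $A$ be the nonempty set of candidates examined so far, all of them distractors. Let $u_A$ be the vector in the span of $\phi(A)$ satisfying $\langle u_A,\phi(a)\rangle=1$ for all $a\in A$. The best linear estimate of the label of $x$ is $\mu g_A(x)$, and its mean square error is $\mu(1-\mu)v_A(x)$, where

$$g_A(x)=1-\langle u_A,\phi(x)\rangle,\qquad v_A(x)=\operatorname{dist}^2\big(\phi(x),\operatorname{span}\phi(A)\big).\tag{1}$$

For $x\notin A$ we may also write

$$v_A(x)=\min\{\xi^TK\xi:\ \xi_x=1,\ \xi=0\text{ outside }A\cup\{x\}\}.\tag{2}$$

If $A\subseteq A'$, then $u_A$ is the orthogonal projection of $u_{A'}$ on the span of $\phi(A)$. The number $M(A)=\|u_A\|^2$ equals the sum of the coefficients of $u_A$. For the exponential kernel it is Leinster's magnitude of $A$ [12].

### 2.3 Algorithms Framework

After its first query, VSLE always examines an unexamined candidate maximizing $g_A$. Ties are broken arbitrarily. We also consider a much larger class.

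**Definition 2.** *An unexamined candidate $x'$ dominates $x$ if $g_A(x')>g_A(x)$ and $v_A(x')>v_A(x)$. A Pareto algorithm is one that, after an arbitrary first query, never examines a dominated candidate.*

A Pareto algorithm may be randomized, may plan ahead using all of $X$, and may be told $d_T$. The class includes VSLE, the largest-error rule, upper confidence bound rules with any nonnegative exploration weights, and expected improvement [5].

## 3 Deterministic Bounds of VSLE Performance

**Masking by Symmetric Distractors.** The following lemma controls an entire run of VSLE. The identity $M(Y)=1/\kappa$ in its proof is Speyer's formula for homogeneous spaces [12].

**Lemma 1.** *Let $Y$ be a finite set of distinct points whose correlation matrix has the same mean $\kappa$ in every row. Let $\emptyset\ne A\subsetneq Y$.*

1. *Some $x\in Y\setminus A$ has $g_A(x)\ge1-\kappa M(A)>0$.*
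2. *If $t$ is at distance $R$ from every point of $Y$ and $\gamma(R)>\kappa$, then $g_A(t)<g_A(x)$ for this $x$, and $g_Y(t)<0$.*

**Proof:** 1. The mean of $\phi(Y)$ is $\kappa u_Y$, so $M(Y)=1/\kappa$. All coefficients of $u_Y$ are nonzero, so $u_A\neq u_Y$ and $M(A)<1/\kappa$. The mean of $g_A$ over $Y$ is therefore $1-\kappa\langle u_A,u_Y\rangle=1-\kappa M(A)>0$. Since $g_A$ vanishes on $A$, some point outside $A$ attains at least this value.

2. We have $g_A(t)=1-\gamma(R)M(A)$ and $g_Y(t)=1-\gamma(R)/\kappa$. ∎

A *ring task* consists of $n-1$ distractors at the vertices of a regular polygon of radius $R$, and one target at the center. Here $d_T=R$. The vertices in each of six half-open $60^\circ$ arcs form a covering set, so $c\le7$.

**Theorem 1.** *VSLE, started at any distractor, needs $n$ queries on the ring task in each of the following cases:*

1. *for any fixed $\gamma$ admissible in the plane, a suitable radius $R=R(\gamma)$, and all large $n$;*
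2. *for the standard covariance, any radius, and all large odd $n$.*

**Proof:** Let $\Theta$ be uniform on $(0,2\pi)$. As $n$ grows, the row mean of the polygon tends to $E\,\gamma(2R\sin(\Theta/2))$. By Lemma 1 it suffices that this limit is less than $\gamma(R)$.

1. Suppose that no $R$ has this property. Put $F(s)=\gamma(e^s)$ and $\zeta=\ln(2\sin(\Theta/2))$. Then $E\,F(s+\zeta)\ge F(s)$ for every $s$. Thus $F(S_j)$ is a bounded submartingale, where $S_j$ is the random walk from 0 with steps distributed as $\zeta$.

The variable $\zeta$ is integrable and nonconstant. Its mean is zero, because $\int_0^\pi\ln(2\sin\theta)\,d\theta=0$. Such a walk becomes positive at an almost surely finite time $T$ [10, Ch. XII]. Optional stopping gives $F(0)\le E\,F(S_T)$, although $F$ is strictly decreasing. This is a contradiction.

2. Rescale so that $d_{\max}=1$ and $R=1/2$. Convexity gives $e^{-s}\le1-(1-e^{-1})s$ on $[0,1]$. The limit is therefore at most $1-\frac2\pi(1-e^{-1})<0.6<e^{-1/2}$. ∎

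**The Smallest Cover That Fails.** One cluster of distractors gives pop-out. Two clusters can already force an exhaustive search.

**Theorem 2.** *With the standard covariance:*

1. *For every $n\ge5$ there is a planar task with $c=3$ on which VSLE, started at any distractor, needs $n$ queries.*
2. *In every dimension, VSLE needs at most two queries if $c=2$.*

**Proof:** 1. Put the target at the origin, and put at least one distractor at each of the four points $(\pm15,\pm8)$ and none elsewhere. Then $d_T=17$ and $d_{\max}=34$. The short sides of the rectangle have length 16, so $c=3$. The four locations satisfy

$$4\kappa=1+e^{-8/17}+e^{-15/17}+e^{-1}<2.41<4e^{-1/2}.$$

By Lemma 1, all four are examined before the target. After that the target has a negative estimate, while every remaining distractor has estimate zero.

2. All distractors lie in one covering set. If the first query is a distractor, the second is a candidate farthest from it. That candidate is at distance at least $d_T$, so it is a target. ∎

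**A Single Feature.** On the line VSLE prefers midpoints of gaps, like the learner of [11]. This gives a cover bound.

**Theorem 3.** *Let $m=1$, with the standard covariance.*

1. *For arbitrarily large $c$ there are a task and a starting candidate for which VSLE needs $3c-10$ queries.*
2. *VSLE never needs more than $3c-2$ queries.*

**Proof:** Write $\tau=d_{\max}$. Let $a<x<b$, where $a$ and $b$ are consecutive examined points, and set

$$p=\tanh\frac{x-a}{2\tau},\qquad q=\tanh\frac{b-x}{2\tau}.$$

On $[a,b]$ the function $1-g_A$ is a combination of $e^{\pm x/\tau}$ that equals 1 at both ends. Hence $g_A(x)=2pq/(1+pq)$. The formula also holds on the two outer rays, with $a=-\infty$ or $b=\infty$. So VSLE maximizes $pq$. Within a gap, this product increases strictly toward the midpoint, which is at infinity for a ray.

1. Let $N\ge4$ be a power of two, and let $\delta>0$ be sufficiently small. The distractors are $0,1,\dots,N$, the points $i\pm\delta/3$ for $2\le i<N$, and $1+2\delta$. The target is $1+\delta$. Then $d_T=\delta$, $c=N+3$ and $n=3N-1=3c-10$.

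Started at 0, VSLE examines $N$. It then bisects gaps until all the integers are examined, since candidates in gaps of length 1 have $pq=O(\delta)$. From then on every unexamined distractor has $pq=\Theta(\delta)$. The target cannot precede $1+2\delta$, which is closer to the midpoint of their common gap. Once $1+2\delta$ is examined, the target has $pq=O(\delta^2)$. It is therefore last.

2. Take a minimum cover by disjoint intervals. Suppose that VSLE examines $x$ in an interval $I$ that already contains an examined point. As $g_A(x)\ge g_A(t)>0$, the two points do not coincide. By symmetry assume that the left examined neighbor $a$ of $x$ lies in $I$, and let $b$ be its right examined neighbor. The choice of $x$ and the concavity of $\tanh$ give

$$\tanh^2\frac{d_T}{2\tau}\le pq\le\tanh^2\frac{b-a}{4\tau}.$$

Thus $b-a\ge2d_T$, and the midpoint of the gap lies to the right of $I$. It follows that $x$ is the rightmost location of $X$ in $I$.

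Each interval therefore receives at most three queries: its first, and one at each extreme location. At most $c-1$ intervals contain distractors, so the cost is at most $3(c-1)+1$. ∎

## 4 Search Algorithms Using the Estimation Error

The center of a ring has a low estimate, but its error stays large. This suggests rewarding uncertainty. We now determine how far that can help.

### 4.1 Dependence on the Number of Features

Without a limit on the dimension, it does not help at all.

**Theorem 4.** *For every $n\ge3$ and every $\gamma$ admissible in $\mathbb R^n$, there is a task with $n$ candidates in $\mathbb R^n$, $d_{\max}=1$ and $c=3$, on which every Pareto algorithm started at a distractor needs $n$ queries.*

**Proof:** Let $e_0,\dots,e_{n-1}$ be orthonormal and let $0<s<1/\sqrt3$. The target is the origin. The distractors are

$$\pm\tfrac12\sqrt{1-s^2}\;e_0+\tfrac{s}{\sqrt2}\,e_i,\qquad 1\le i<n,$$

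with one sign for each $i$, chosen so that the two groups differ in size by at most one. Distances are $s$ within a group and 1 between groups. The target is at distance $d_T=\frac12\sqrt{1+s^2}\in(s,1)$ from every distractor. Hence $c=3$.

Put $\alpha=\gamma(s)$, $\theta=\gamma(d_T)$ and $\beta=\gamma(1)$, so that $\alpha>\theta>\beta$. As $s\to1/\sqrt3$, both $\alpha$ and $\theta$ tend to $\gamma(1/\sqrt3)>\beta$. We can therefore fix $s$ with $\alpha(\alpha+\beta)<2\theta^2$. This also gives $\alpha+\beta<2\theta$.

Suppose that $a\le b$ members of the two groups have been examined and that some distractor remains. By the choice of group sizes, there is an unexamined $x$ in a group with $a$ examined members. We claim that $x$ dominates $t$.

If $a=0$, this follows from (1), since every examined point has correlation $\beta$ with $x$ and $\theta>\beta$ with $t$. Otherwise set

$$P=\alpha-\beta+\frac{1-\alpha}a\ \ge\ Q=\alpha-\beta+\frac{1-\alpha}b\ \ge\ \alpha-\beta .$$

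By symmetry, $u_A$ and the projections of $\phi(x)$ and $\phi(t)$ lie in the span of the two group means of $\phi(A)$. These means have Gram matrix $\begin{pmatrix}\beta+P&\beta\\ \beta&\beta+Q\end{pmatrix}$. Writing $\Delta$ for its determinant, we obtain

$$\Delta(1-g_A(x))=\alpha Q+\beta P\le\tfrac{\alpha+\beta}2(P+Q)<\theta(P+Q)=\Delta(1-g_A(t)),$$

$$\Delta(1-v_A(x))=\alpha^2Q+\beta^2P+\beta(\alpha-\beta)^2\le\tfrac{\alpha(\alpha+\beta)}2(P+Q)<\theta^2(P+Q)=\Delta(1-v_A(t)).$$

So the target is dominated as long as a distractor remains. ∎

In this example the loss is linear in the dimension. Our main theorem shows that the true loss is exponential.

**Theorem 5.** *With the standard covariance, there are absolute constants $\varepsilon>0$ and $C$ such that:*

1. *For every large $m$ there is a scene in $\mathbb R^m$ on which every Pareto algorithm has expected cost at least $2^{\varepsilon m}c$ for some choice of a single target. The scene can be chosen with $c$ arbitrarily large.*
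2. *There is a Pareto algorithm whose cost is at most $C^mc$ on every task in $\mathbb R^m$, for every $m$.*

Both parts use a counting lemma. It is a form of the known comparison between greedy selection and Kolmogorov widths [7].

**Lemma 2.** *Let $e_1,\dots,e_N$ be vectors of squared norm at most $\rho$. Suppose that each is at squared distance at least $\lambda>0$ from the span of its predecessors, and at most $\lambda/4$ from a fixed subspace of dimension at most $r$, where $r\geq1$ is an integer. Then $N\le4r\rho/\lambda$.*

**Proof:** Since $\rho\ge\lambda$, we may assume $y=N/r\ge2$. The Gram determinant is at least $\lambda^N$. The $r$ largest eigenvalues sum to at most $N\rho$. By the subspace assumption, the others sum to at most $N\lambda/4$. The inequality of arithmetic and geometric means gives $\lambda^N\le(y\rho)^r(\lambda/2)^{N-r}$. Hence $y^2/4\le2^{y-1}\le y\rho/\lambda$. ∎

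### 4.2 Scenes Made of Small Clusters

We first describe the estimator inside a small cluster. If $\sum\xi_z=0$, then

$$-\sum_{z,z'}\xi_z\xi_{z'}|z-z'|=\frac1{2\sqrt\pi}\int_0^\infty\sum_{z,z'}\xi_z\xi_{z'}e^{-s|z-z'|^2}\,s^{-3/2}\,ds,\tag{3}$$

and this is positive for distinct points and $\xi\ne0$ (Schoenberg [14]). Let $Z\subset\mathbb R^\ell$ be a finite subset of a sphere of radius $R$ about the origin. Applying (3) to $Z\cup\{0\}$ gives linearly independent vectors $\psi(z)$ with

$$\langle\psi(z),\psi(z')\rangle=2R-|z-z'|.$$

For nonempty $S\subseteq Z$, let $q_S$ be the point of least norm in the affine hull of $\psi(S)$. This geometric view of distance sums goes back to Alexander and Stolarsky [1]. Define

$$G_S(z)=\langle q_S,\,q_S-\psi(z)\rangle,\qquad V_S(z)=\operatorname{dist}^2\big(\psi(z),\operatorname{aff}\psi(S)\big).$$

Both functions vanish on $S$. For $z\notin S$, let $e$ be the component of $\psi(z)-q_S$ orthogonal to the directions of the hull. Then $\|e\|^2=V_S(z)$ and $\langle q_S,e\rangle=-G_S(z)$. Adding $z$ to $S$ removes from $q_S$ its component along $e$, so

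$$\|q_S\|^2-\|q_{S\cup\{z\}}\|^2=G_S(z)^2/V_S(z).\tag{4}$$

Finally, write $q_S=\sum_{a\in S}p^S_a\psi(a)$ with $\sum p^S_a=1$, and put $E_S=2R-\|q_S\|^2$. The definitions give

$$\sum_{a\in S}p^S_a|z-a|=E_S+G_S(z)\qquad(z\in Z).\tag{5}$$

Now let $Y=\{y_1,\dots,y_L\}\subset\mathbb R^2$ be a regular polygon of diameter 1. Given sets $Z_1,\dots,Z_L$ of the above kind, consider the scene

$$X_\delta=\{(y_j,\delta z):\ 1\le j\le L,\ z\in Z_j\}\subset\mathbb R^{2+\ell}.$$

Describe the examined set $A$ by its parts $S_j\subseteq Z_j$. Call cluster $j$ *visited* if $S_j\ne\emptyset$. In the next lemma everything except $\delta$ is fixed.

**Lemma 3.** *With the standard covariance, the following hold as $\delta\to0$.*

1. *If all clusters are visited, then for $x=(y_j,\delta z)\notin A$,*
$$g_A(x)=\delta wG_{S_j}(z)+o(\delta),\qquad v_A(x)=\delta V_{S_j}(z)+o(\delta),$$
*where $w>0$ depends only on $L$.*
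2. *If some cluster is unvisited, then for small $\delta$ every unexamined candidate in a visited cluster is dominated.*

**Proof:** Let $K_Y$ be the correlation matrix of $Y$ and $J$ the incidence matrix of candidates and clusters. Let $D$ be block diagonal, with entries $|z-z'|$ within each cluster. Distances between clusters are $|y_i-y_j|+O(\delta^2)$, and $d_{\max}=1+O(\delta^2)$. Hence

$$K=JK_YJ^T-\delta D+O(\delta^2).\tag{6}$$

The first term is positive semidefinite, with null space $\ker J^T$. On that space $-D$ is positive definite, by (3). So $\sigma JK_YJ^T-D$ is positive definite for a large constant $\sigma$. Consequently the least eigenvalue of $K$ is at least $\eta\delta$, for some $\eta>0$ and all small $\delta$.

*The estimate.* Let $I\subseteq Y$ be the visited sites and $K_I$ their correlation matrix. Define vectors indexed by these sites,

$$(w_j)=K_I^{-1}\mathbf 1,\qquad(\theta_j)=K_I^{-1}(w_jE_{S_j}),$$

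and set

$$u'=\sum_{y_j\in I}\ \sum_{a\in S_j}(w_j+\delta\theta_j)\,p^{S_j}_a\,\phi(y_j,\delta a).$$

By (5) and (6), for $x=(y_j,\delta z)$,

$$1-\langle u',\phi(x)\rangle=\begin{cases}\delta w_jG_{S_j}(z)+O(\delta^2),&y_j\in I,\\ g_I(y_j)+O(\delta),&y_j\notin I.\end{cases}\tag{7}$$

In particular $\langle u'-u_A,\phi(a)\rangle=O(\delta^2)$ for all $a\in A$. The eigenvalue bound gives $\|u'-u_A\|=O(\delta^{3/2})$. Thus (7) describes $g_A(x)$ up to $o(\delta)$, and $\|u_A\|=O(1)$ for every $A$. When $I=Y$, all $w_j$ equal the reciprocal of the row sum of $K_Y$.

*The error.* Let $x$ lie in a visited cluster $j$. In (2), using only vectors supported in this cluster and summing to zero gives $v_A(x)\le\delta V_{S_j}(z)+O(\delta^2)$. By the eigenvalue bound, the true minimizers $\xi$ stay bounded. Then (6) shows that $J^T\xi\to0$ and that $v_A(x)/\delta\ge-\xi^TD\xi-O(\delta)$.

Every limit point $\xi$ sums to zero on each cluster and has $\xi_x=1$. In $-\xi^TD\xi$, cluster $j$ then contributes at least $V_{S_j}(z)$, and the other clusters contribute nonnegative amounts. This proves part 1.

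*Unvisited clusters.* By Lemma 1, some $y_j\notin I$ has $g_I(y_j)>0$. For $x$ in that cluster, $g_A(x)$ stays above a positive constant. So does $v_A(x)$, because $u_{X_\delta}-u_A$ is orthogonal to $\phi(A)$ and therefore

$$g_A(x)=\langle u_{X_\delta}-u_A,\phi(x)\rangle\le\|u_{X_\delta}\|\sqrt{v_A(x)}.$$

In visited clusters both $g_A$ and $v_A$ are $O(\delta)$. This proves part 2. ∎

### 4.3 The Lower Bound

The target will be hidden in a large set of well separated points. The estimator becomes confident about this set after seeing a small part of it. The other clusters are decoys. Each fits in one covering set, but remains attractive until it is exhausted.

**Proof of Theorem 5, part 1:** Let $\ell=m-2$ be large. By the Gilbert–Varshamov bound for linear codes [13], the group $\{\pm1\}^\ell$ has a subgroup of size at least $2^{0.18\ell}$ with minimum Hamming distance at least $\ell/4$. Divide it by $\sqrt\ell$ to obtain a set $B$ on the unit sphere. Distinct points of $B$ are at least 1 apart. Put

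$$k=\lfloor10^{-7}\ell\rfloor,\qquad\lambda=\frac1{9\sqrt{k+1}} .$$

Let $Z$ be a linear subcode of $B$ of size $2^k$, scaled by $1/3$. Its pairwise distances lie in $[1/3,2/3]$. Take any $L>|B|$, and form $X_\delta$ with $Z_1=B$ and decoys $Z_2=\dots=Z_L=Z$.

*Step 1: an unfinished decoy is attractive.* Let $s_0=9(k+1)\ln2$. For $s\ge s_0$, the matrix $(e^{-s|z-z'|^2})$ on $Z$ has off-diagonal row sums at most $1/2$, so its eigenvalues are at least $1/2$. By (3), whenever $\sum\xi_z=0$,

$$\Big\|\sum_{z\in Z}\xi_z\psi(z)\Big\|^2\ge\frac{\|\xi\|^2}{2\sqrt{\pi s_0}}\ge\lambda\|\xi\|^2.\tag{8}$$

Let $\emptyset\ne S\subsetneq Z$. Then (8) gives $V_S(z)\ge\lambda$ for all $z\notin S$.

By the group symmetry, $q_Z$ is the mean of $\psi(Z)$. It is orthogonal to $q_S-q_Z$. The coefficients of $q_S-q_Z$ sum to zero and equal $-2^{-k}$ outside $S$. Using (8) again,

$$\sum_{z\in Z\setminus S}G_S(z)=2^k\langle q_S,q_S-q_Z\rangle=2^k\|q_S-q_Z\|^2\ge\lambda2^{-k}|Z\setminus S|.$$

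So some $z\notin S$ has both $V_S(z)\ge\lambda$ and $G_S(z)\ge\lambda2^{-k}$.

There are finitely many examined sets, so a single small $\delta$ serves for all applications of Lemma 3. Run a Pareto algorithm and answer every query negatively. By part 2 of the lemma, its first $L$ queries visit all the clusters. Let $z_0$ be its first query in $B$. Consider any later query $z\in B$ made while a decoy is unfinished, and let $S\subset B$ be the part already examined. By part 1 of the lemma,

$$V_S(z)\ge\lambda\qquad\text{or}\qquad G_S(z)\ge\lambda2^{-k},\tag{9}$$

since otherwise a decoy candidate would dominate it.

*Step 2: few queries in $B$ have $V_S(z)\ge\lambda$.* Write $1-\sqrt{1-y}=\sum_{j\ge1}a_jy^j$. The coefficients are positive, and $\sum_{j>d}a_j=\binom{2d}d4^{-d}\le1/\sqrt{\pi d}$. On $B$,

$$\langle\psi(z),\psi(z')\rangle=2-\sqrt2+\sqrt2\sum_{j\ge1}a_j\,(z\cdot z')^j .$$

Each term is a positive semidefinite kernel. Splitting the series at $d=\lfloor\ell/100\rfloor$ therefore represents $\psi(z)$ as an orthogonal sum of two parts. The high-degree part has squared norm at most $1/\sqrt d$. The low-degree parts span a space of dimension at most

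$$r=\sum_{j\le d}\binom\ell j\le2^{0.09\ell},$$

the number of multilinear monomials of degree at most $d$.

The vectors $\psi(z)-\psi(z_0)$ have squared norm at most 4. Their squared distance from this space is at most $4/\sqrt d$, which is at most $\lambda/4$ for large $\ell$. A query with $V_S(z)\ge\lambda$ gives a vector at squared distance at least $\lambda$ from the span of the earlier ones. By Lemma 2 there are at most $16r/\lambda$ such queries.

*Step 3: few other queries satisfy (9).* Suppose that $V_S(z)<\lambda$ and $G_S(z)\ge\lambda2^{-k}$. By (4), this query lowers $\|q_S\|^2$ by at least $\lambda4^{-k}$. That quantity starts at 2 and never increases, so there are at most $2\cdot4^k/\lambda$ such queries.

*Step 4: choosing the target.* In every run, the number of points of $B$ examined before the decoys are exhausted is at most

$$1+(16r+2\cdot4^k)/\lambda\le|B|/2$$

for large $\ell$. So some point of the first cluster is still unexamined at that time with probability at least $1/2$. Make it the only target. The expected cost is at least $(L-1)2^{k-1}$.

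By symmetry, $d_T$ is the same for all choices of the target in this cluster, so knowing it does not help the algorithm. Since $\delta\le d_T\le2\delta$ and each decoy has diameter at most $2\delta/3$,

$$L\le c\le L-1+|B|\le2(L-1).$$

The expected cost is therefore at least $2^{k-2}c$, and $L$ may be arbitrarily large. ∎

### 4.4 An Algorithm That Meets the Bound

We use the known *largest-error rule*, also called P-greedy [6]: examine a candidate maximizing $v_A$. As in [16], a compactly supported function bounds the error from below, and a low-dimensional approximation bounds the number of queries. To obtain $C^m$, these two estimates must agree in their dependence on $m$.

Rescale so that $d_{\max}=1$. The function $e^{-|x|}$ is the characteristic function of the Cauchy density

$$p(\omega)=p(0)(1+|\omega|^2)^{-(m+1)/2},\qquad p(0)=\Gamma(\tfrac{m+1}2)\,\pi^{-(m+1)/2}.$$

We may thus take $\phi(x)=e^{i\omega\cdot x}$ in $L^2(p)$. The density of $|\omega|$ is

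$$p^*(s)=\frac{2\,\Gamma(\frac{m+1}2)}{\sqrt\pi\,\Gamma(\frac m2)}\;s^{-2}(1+s^{-2})^{-(m+1)/2}.$$

Its leading factor lies between $\sqrt m/2$ and $\sqrt m$. Hence

$$p^*(s)\le\frac{\sqrt m}{s^2}\quad(s>0),\qquad p^*(s)\ge\frac{\sqrt m}{4s^2}\quad(s\ge\sqrt m).\tag{10}$$

**Lemma 4.** *Let $\gamma(d)=e^{-d}$ and $0<\delta\le1$. If every point of $A\subset\mathbb R^m$ is at distance at least $\delta$ from $t$, then $v_A(t)\ge\delta/(16\sqrt m)$.*

**Proof:** Let $b(x)=\max(1-|x|,0)$. Let $\Omega$ be a random vector with density proportional to $|\hat b|^2$. Its characteristic function is $(b*b)/\int b^2$, which vanishes for $|x|\ge2$. By Plancherel's identity,

$$E|\Omega|^2=\frac{\int|\nabla b|^2}{\int b^2}=\frac{(m+1)(m+2)}2\le4m^2.$$

Let $a$ be uniform on $(0,\delta/2)$ and independent of $\Omega$. Denote the density of $\Omega/a$ by $q$ and its characteristic function by $f$. Then $q$ is radial, and $f(x)=0$ for $|x|\ge\delta$. We claim that $q\le(16\sqrt m/\delta)\,p$.

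Conditioning on $\Omega$ shows that the density of $|\Omega|/a$ at $s$ is at most $2E|\Omega|/(\delta s^2)\le4m/(\delta s^2)$. With (10), this proves the claim for $|\omega|\ge\sqrt m$.

For the remaining frequencies, Fourier inversion bounds $q$ by $(2\pi)^{-m}$ times the volume of the unit ball. By the duplication formula this bound equals $p(0)/m!$. So for $|\omega|\le\sqrt m$,

$$q(\omega)/p(\omega)\le(m+1)^{(m+1)/2}/m!\le3.$$

The last inequality is checked directly for $m\le3$, and the sequence decreases from $m=3$ on. This proves the claim.

For any $\xi$ allowed in (2) with $x=t$, we now have

$$\xi^TK\xi=\int\Big|\sum_y\xi_ye^{i\omega\cdot y}\Big|^2p(\omega)\,d\omega\ \ge\ \frac\delta{16\sqrt m}\sum_{y,y'}\xi_y\xi_{y'}f(y-y').$$

In the last sum the term $y=y'=t$ equals 1. The terms joining $t$ to $A$ vanish, and the terms within $A$ have a nonnegative total. ∎

**Proof of Theorem 5, part 2:** Put $\delta=d_T$ and $\lambda=\delta/(16\sqrt m)$. By Lemma 4, every query $x$ after the first has $v_A(x)\ge v_A(t)\ge\lambda$.

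Fix a set of a minimum cover, and move its first examined point to the origin. Each later query $x$ in this set gives a vector $e_x=e^{i\omega\cdot x}-1$. Its squared norm is at most $2\delta$, and its squared distance from the span of the earlier such vectors is at least $\lambda$.

Let $T=320m/\delta$ and $d=870m$, so that $d\ge e\delta T$. Let $W$ be the space of polynomials in $\omega$ of degree at most $d$, cut off to zero for $|\omega|>T$. Its dimension is $\binom{871m}m\le(871e)^m$. For $|\omega|\le T$, the Taylor polynomial of $e_x$ has error at most

$$\frac{(\delta|\omega|)^{d+1}}{(d+1)!}\le\Big(\frac{|\omega|}T\Big)^{d+1}\le\frac{|\omega|}T.$$

By (10),

$$\operatorname{dist}^2(e_x,W)\le\int_0^T\frac{s^2}{T^2}\,\frac{\sqrt m}{s^2}\,ds+\int_T^\infty\frac{4\sqrt m}{s^2}\,ds=\frac{5\sqrt m}T=\frac\lambda4.$$

Lemma 2 shows that the covering set receives at most $1+128\sqrt m\,(871e)^m$ queries. Summing over the $c$ sets completes the proof. ∎

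## 5 VSLE under an Exact Stochastic Model

So far the labels were chosen adversarially. We now draw them from a classical random field whose correlation is exactly the one VSLE assumes (Switzer [15]).

Cut the plane by a stationary isotropic Poisson line process, normalized so that a segment of length $d$ meets $d$ lines on average. Declare each cell a target cell independently with probability $\mu$. Each candidate takes the label of its cell. Two points at distance $d$ share a cell with probability $e^{-d}$, so this is also the correlation of their labels.

**Theorem 6.** *Let $n$ be large and odd, and let $X$ consist of a regular $(n-1)$-gon of diameter 1 and its center. Draw the labels as above, with $0<\mu\le1/2$, and condition on the presence of a target. With a uniformly random first query:*

1. *The expected cost of VSLE with the standard covariance is $\Theta(n)$.*
2. *The expected cost of FLNN is $O(\log n)$.*

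*The constants do not depend on $\mu$.*

**Proof:** Let $\mathcal E$ be the event that a target is present. The number of lines meeting the circumscribed disc is Poisson with a constant mean. So the expected number of cells meeting $X$ is bounded, and $\mu\le P(\mathcal E)=O(\mu)$.

1. With a constant positive probability, exactly three lines meet the disc, and they bound a triangle that contains the center and lies in the open disc. These lines create at most seven cells. The triangle is the only target cell among them with probability at least $\mu(1-\mu)^6\ge\mu/64$. Given $\mathcal E$, the labels thus form a ring task with probability $\Omega(1)$, and Theorem 1 applies.

2. Fix the first query, and consider the order that FLNN follows under negative answers. Let $7\le j<n$, and let $\rho$ be the largest distance of a candidate from the first $j$ queries. The first $j+1$ queries are pairwise at least $\rho$ apart, and at least $j$ of them lie on a circle of length $\pi$. So $\rho\le\pi/j<1/2$. Hence the center is among the first $j$ queries. Moreover, consecutive examined vertices are separated by arcs of length at most some $h=O(1/j)$.

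Suppose that $\mathcal E$ occurs and the cost exceeds $j$. Then a target vertex lies between two consecutive examined vertices, and both of these belong to other cells. The lines therefore cut from the circle an arc of length at most $h$ that lies in a target cell.

The expected number of arcs of length at most $h$ is $O(h)$. Indeed, a line that produces both endpoints is within $O(h^2)$ of being tangent. Pairs of distinct lines contribute $O(h)$, because the pair intensity of a Poisson process is the product measure and crossing points are uniform on the circle. Cell labels are independent of the lines, so

$$P(\text{cost}>j\mid\mathcal E)\le\frac{O(\mu h)}{\mu}=O(1/j).$$

Summing over $j$ gives $O(\log n)$. ∎

## 6 Discussion

The cover size bounds the cost of VSLE for one feature, and for tasks with $c=2$. It gives no bound once there are two features and three covering sets. The cause is that the linear estimate can drop below zero between rejected candidates, so that an isolated candidate looks less promising than a copy of a known distractor. Human observers are also slow when the target's color lies between the colors of the distractors [4]. Whether VSLE accounts for that effect quantitatively is an experimental question.

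It is argued in [2] that VSLE is optimal among greedy methods based on second order statistics. Theorem 6 shows that this optimality does not extend to search time. FLNN is also greedy and needs only the order of the covariances, yet it can be faster by a factor $\Omega(n/\log n)$ under the correct model.

Rewarding uncertainty restores a cover bound in each fixed dimension, at the price $2^{\Theta(m)}$. An algorithm with a subexponential loss must sometimes choose a candidate that the standard linear model regards as both less promising and less uncertain than another. Alternating VSLE with an independent run of FLNN is such an algorithm, and it costs at most $2c$.

Our results concern the first target, Euclidean features and a uniform prior, and they do not contradict the good performance of VSLE on the images of [2]. Theorem 5 is asymptotic: the proof gives $\varepsilon$ of about $10^{-7}$ and a value of $C$ in the thousands. For a few dozen features, Theorem 4 is the stronger lower bound. Finding the true exponent remains open.
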